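# Chaos at Small Step Sizes in Large Exponentiated Gradient Mixtures with White Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the exponentiated gradient (EG) update forgets its initial condition when it combines $m$ signals under the square loss. The data are i.i.d., with white Gaussian inputs and Gaussian noise of variance $\sigma^2$. The step size is $\mu$, the total weight is $u$, and $m$ grows with $\mu u$ and $\sigma\sqrt m/u$ fixed. For convex mixtures with a uniform optimum and $\mu u\le1$, we prove that the top Lyapunov exponent changes sign at
$$\mu_c=\frac{2}{u+\sigma\sqrt{m/3}}.$$
Below $\mu_c$, two copies fed the same data merge almost surely. Above it, perturbations grow exponentially and distinct copies never merge. For EG with positive and negative weights, a sparse optimum, bounded signal-to-noise ratio and $\mu u<1/2$, we prove chaos whenever $\mu^2\sigma^2m\ge12$. Chaos therefore occurs at arbitrarily small misadjustment, although LMS with the same limiting mean-square error synchronizes.

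**Keywords:** Adaptive mixture, Bregman divergence, exponentiated gradient, Lyapunov exponent, synchronization.

## 1. Introduction

This paper studies the stability of adaptive mixtures trained with the relative entropy. Donmez, Inan and Kozat [1] applied the resulting EG update [2] to the outputs of $m$ parallel filters and derived approximate recursions for the first two moments of the weights. For the LMS algorithm, mean-square stability also settles the behavior of each run: the initial condition and old perturbations are forgotten. We show that EG has a second stability threshold, which leaves no trace in the limiting mean-square error (MSE). Beyond it, the weights have a steady-state distribution, but their trajectory is chaotic.

Earlier analyses of EG give worst-case loss bounds [2], approximate steady-state errors [1,3], and rates for averaged iterates at step sizes inversely proportional to the dimension [4]. Euclidean gradient steps on a smooth convex loss are nonexpansive when the step is small [5]. Entropic steps need not be [6]. The closest work is [7], which constructs convex problems on which mirror descent amplifies an initial perturbation exponentially. Multiplicative updates are also known to be chaotic in congestion games at large steps [8] and in zero-sum games [9]. These results do not determine the long-run exponent of a stochastic least-squares recursion. We know of no earlier proof that this exponent can be positive for EG at small steps.

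Our analysis treats the exact discrete-time update. We measure a perturbation by a weighted sum of its Euclidean and Fisher squared norms. With the right weight, the leading drift of this sum has a sign that depends only on the instantaneous excess MSE. An entropy argument shows that this excess MSE concentrates. A smoothed Huber version of the norm then turns growth in the mean into almost sure growth.

For i.i.d. white Gaussian inputs, Gaussian noise, and large $m$ with $\mu u$ and $\sigma\sqrt m/u$ fixed, the contributions are:

- the exact threshold between synchronization and chaos for convex mixtures with a uniform optimum and $\mu u\le 1$;
- an explicit sufficient condition for chaos in the signed EG mixtures of [1], for sparse optima with bounded signal-to-noise ratio and $\mu u<1/2$.

Section 2 describes the model. Section 3 gives the algorithms and the theorems, which are proved in Section 4. Section 5 evaluates the thresholds, and Section 6 concludes.

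## 2. System Description

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean. Given a finite set $\mathcal A\subset\mathbb R^m$ and $v\in\mathbb R^m$, we write $v_\alpha=\alpha^Tv$ and $v_{\alpha\beta}=v_\alpha-v_\beta$ for $\alpha,\beta\in\mathcal A$. For a probability distribution $q$ on $\mathcal A$, let $\bar v_q=\sum_\alpha q_\alpha v_\alpha$, and let $\operatorname{Var}_q(v)$ be the corresponding variance.

A superscript $+$ denotes the value after one update, and $\Delta$ denotes the increment. The operator $E_\theta$ averages over the next sample with the current state fixed. Positive constants $c,C$ may depend on the fixed parameters $\eta,s,L,b$ below. Dependence on $m$ or on the auxiliary parameters $K,\kappa$ is shown by a subscript.

### 2.2 System Description

The inputs $x(t)\sim N(0,I_m)$ and noises $n(t)\sim N(0,\sigma^2)$ are all independent. The desired signal is $y=w_o^Tx+n$, and the error is $e=y-w^Tx$. This is the classical independence model for the mixture stage; we do not model the adaptation of the constituent filters.

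The algorithms have a state $\theta$ in a subspace $V$, with orthogonal projection $P$, and take the form
$$p_\alpha=\frac{\exp\theta_\alpha}{Z},\quad Z=\sum_{\alpha\in\mathcal A}\exp\theta_\alpha,\quad w=u\sum_\alpha p_\alpha\alpha,\quad \theta^+=\theta+\mu ePx. \tag{1}$$
An infinitesimal perturbation $v\in V$ of the state obeys
$$v^+=v-\mu(k^Tx)Px,\qquad k=u\sum_\alpha p_\alpha(v_\alpha-\bar v_p)\alpha. \tag{2}$$

Let $M(t)$ be the product of the first $t$ linear maps in (2). In the steady state, the top Lyapunov exponent $\lambda_m=\lim t^{-1}\log\|M(t)\|$ exists almost surely and is deterministic [10].

Consider also two copies of (1), with arbitrary distinct initial states and the same data. We call the algorithm

- **synchronizing** if $\lambda_m<0$ and, almost surely, $\|\theta(t)-\tilde\theta(t)\|\to0$ exponentially;
- **chaotic** if $\lambda_m>0$ and, almost surely, $\liminf_T T^{-1}\sum_{t<T}\|w(t)-\tilde w(t)\|>0$.

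Throughout, $m\to\infty$ with the positive parameters
$$\eta=\mu u,\qquad s=\sigma\sqrt m/u$$
fixed. For example, $\sigma$ may be fixed, with $u\propto\sqrt m$ and $\mu\propto1/\sqrt m$.

## 3. Adaptive Mixture Algorithms

### 3.1 Convexly Constrained Mixture

Let $\mathcal A$ consist of the coordinate vectors, and let $V=\mathbf 1^\perp$. Then (1) is the update $w_i^+\propto w_i\exp(\mu ex_i)$ with $\sum_iw_i=u$. A uniform optimum arises, for instance, when the filters share a common signal and have independent errors of equal power.

**Theorem 1.** *Let $w_o=(u/m)\mathbf 1$, and fix $\eta\in(0,1]$ and $s>0$. Put $\mu_c=2/(u+\sigma\sqrt{m/3})$. There is $c>0$ such that, for all large $m$:*

*(a) if $\mu<\mu_c$, the algorithm is synchronizing and $\lambda_m\le-c/m$;*

*(b) if $\mu>\mu_c$, the algorithm is chaotic and $\lambda_m\ge c/m$.*

The ratio $\mu/\mu_c=\eta(1+s/\sqrt3)/2$ does not depend on $m$.

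### 3.2 Signed Mixture

Let $\mathcal A$ consist of the coordinate vectors and their negatives, and let $V=\mathbb R^m$. Then (1) is the EG update of [1] for the unconstrained mixture, with $\theta=0$ giving the uniform start. It is also the affinely constrained update of [1] when $x$ and $y$ denote differences from the reference filter.

**Theorem 2.** *Fix $\eta\in(0,1/2)$, $s>0$ and $L<\infty$. Suppose that $w_o$ has $o(m)$ nonzero entries and $\|w_o\|^2\le L\sigma^2$. If*
$$\mu^2\sigma^2m>2(2-\eta)(3-\eta),$$
*then, for some $c>0$ and all large $m$, the algorithm is chaotic and $\lambda_m\ge c/m$. In particular, $\mu^2\sigma^2m\ge12$ suffices.*

## 4. Transient Analysis

After dividing $y$ and the weights by $u$, we may assume $u=1$, $\mu=\eta$ and $\sigma^2=s^2/m$. Define
$$d=w_o-w,\quad J=\sigma^2+\|d\|^2,\quad \mathcal E=m\|d\|^2,\quad \mathcal E_*=\frac{\mu s^2}{2-\mu},\quad \Gamma=m\|k\|^2 .$$
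Since $p_\alpha\le|w_\alpha|+1/m$, we have $1/m+\|p\|^2\le CJ$. Also $J\le C$.

In the convex case, put $\chi=1$ and $\mathcal I=\emptyset$. In the signed case, put $\chi=0$ and let $\mathcal I$ be the support of $w_o$. Both conditions for chaos then read
$$\mu(\chi+\mathcal E_*)>2(3-\mu), \tag{3}$$
and Theorem 1(a) assumes the reverse strict inequality. We omit $P$ from expressions that it does not affect.

### 4.1 The Steady State

For a distribution $q$ on $\mathcal A$, let
$$\Lambda(q,\kappa)=\log\sum_\alpha q_\alpha\exp(\kappa\mu ex_\alpha)-\kappa\mu e\bar x_q\ \ge0 .$$
Given $e$, the input is Gaussian with mean $ed/J$ and covariance $I-dd^T/J$. With $\zeta=\kappa\mu e^2/J$, Jensen's inequality gives
$$E_\theta[\Lambda\mid e]\le\tfrac12\kappa^2\mu^2e^2+\log\sum_\alpha q_\alpha\exp\big(\zeta(d_\alpha-\bar d_q)\big). \tag{4}$$
By Hoeffding's lemma, the last term is at most $\zeta^2\omega^2/8$, where $\omega=\max_{\alpha,\beta}d_{\alpha\beta}\le2\|d\|$. Let $\psi(\theta)=\log(Z/|\mathcal A|)\ge0$.

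**Lemma 1.** *In both settings and for large $m$, the chain $\theta(t)$ is positive Harris recurrent. Its stationary law $\pi$ satisfies*
$$E_\pi\psi\le C,\qquad E_\pi|\mathcal E-\mathcal E_*|\to0,\qquad m\|d\|_\infty^2+m\|d_{\mathcal I}\|^2\to0\ \text{ in probability}.$$

*Proof.* **Existence.** Let $D=\psi-w_o^T\theta$, so that $\nabla D=-d$ and $D(0)=0$. In the convex case, $D=\psi$ on $V$. In the signed case, $\|w_o\|_1\to0$, so
$$q_\alpha=\max(2\alpha^Tw_o,0)+(1-2\|w_o\|_1)/(2m)$$
is a distribution with mean $2w_o$ for large $m$. Gibbs' inequality gives
$$\psi\ge2w_o^T\theta-\log(2m\|q\|^2)\ge2w_o^T\theta-C.$$
Thus $\psi\le2D+C$ in both cases, and $D$ grows linearly at infinity. By convexity,
$$E_\theta\Delta\|\theta\|^2\le-2\mu D+\mu^2(m+2)J .$$
The chain is Feller and has a positive transition density. Foster's criterion [11] therefore gives positive Harris recurrence and $E_\pi D\le(m+2)E_\pi J$.

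**Energy balance.** We have $\Delta D=-\mu e\,d^Tx+\Lambda(p,1)$. The variable $X=(m/\mu)E_\theta\Delta D$ has mean zero under $\pi$, and (4) gives
$$X\le(1-\mu/2)(\mathcal E_*-\mathcal E)+\min\{\tfrac38\mu m\omega^2,\ CmJ^{3/2}\}. \tag{5}$$
For the second entry of the minimum, when $\|d\|\le1/4$, bound the last term of (4) by
$$\sum_\alpha p_\alpha\big(\exp(\zeta d_\alpha)-1-\zeta d_\alpha\big)\le\zeta^2\exp(\zeta/4)\|p\|_\infty\|d\|^2.$$
When $\|d\|>1/4$, it follows from the first entry.

Now $m\omega^2\le1+\mathcal E$ in the convex case, and $m\omega^2\le4\mathcal E$ in the signed case. Our restrictions on $\mu$ thus give $X\le C-c\mathcal E$. Hence $E_\pi\mathcal E\le C$ and $E_\pi\psi\le C$. For large fixed $T$, we also have $X\le0$ on $\{\mathcal E>T\}$, so (5) yields
$$E_\pi[(\mathcal E-\mathcal E_*)1_{\mathcal E\le T}]\le o(1).$$
Every limit in law of $\mathcal E$ therefore has mean at most $\mathcal E_*$.

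**Entropy balance.** Draw $\theta$ from $\pi$, and put $\nu=e+(d^+)^Tx$. The map
$$(\theta,x,n)\mapsto(\theta,x,e)\mapsto(\theta^+,x,e)\mapsto(\theta^+,x,\nu)$$
is a composition of three shears, so it preserves the differential entropy $h$. The entropy $h(\theta)=h(\theta^+)$ is finite, because $E_\pi\|\theta\|<\infty$ and $h(\theta^+)\ge h(\theta^+\mid\theta,e)>-\infty$. Subadditivity gives
$$h(\nu\mid\theta^+,x)\ge h(n). \tag{6}$$

Since $\mathcal E$ is tight, both $e$ and $\|p\|$ are $O_P(m^{-1/2})$. Thus $|e|\|x\|_\infty\to0$ in probability, and along the segment from $\theta$ to $\theta^+$ all weights change by factors tending uniformly to one. Also $\operatorname{Var}_p(x)\to1$ in probability. Integrating along the segment gives $(w^+-w)^Tx=\mu e(1+o_P(1))$, and hence
$$\nu=(1-\mu)n+(2-\mu)d^Tx+o_P(m^{-1/2}).$$
Convexity gives $0\le\mu e(w^+-w)^Tx\le\Lambda(p,2)$. By (4), it follows that $E|\sqrt m\,\nu|\le C$.

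Fix $\epsilon>0$. Define $\phi(d)$ by $\phi_i=d_i$ on $\mathcal I$ and $\phi_i=\operatorname{sign}(d_i)(|d_i|-\epsilon/\sqrt m)_+$ elsewhere. Then
$$\phi(d^+)^Tx=\phi(d)^Tx+o_P(m^{-1/2}).$$
Indeed, the coordinates in $\mathcal I$ contribute an error $O_P(|e|)$ times their $p$-mass, and that mass is at most $\sqrt{2|\mathcal I|}\,\|p\|=o_P(1)$. Elsewhere, $\|d^+-d\|_\infty=O_P(\sqrt{\log m}/m)$, so only the $O_P(1)$ coordinates with $|d_i|>\epsilon/(2\sqrt m)$ contribute.

Put $U=(2-\mu)\sqrt m\,\phi(d^+)^Tx$, which is a function of $(\theta^+,x)$. Up to $o_P(1)$, the variable $\sqrt m\,\nu-U$ is conditionally centered Gaussian with variance
$$Q=(1-\mu)^2s^2+(2-\mu)^2m\|d-\phi\|^2\le s^2+(2-\mu)^2\big(\mathcal E-\mathcal E_*-m\|\phi\|^2\big). \tag{7}$$
Pass to a subsequence along which all these scalar variables converge jointly in law, with $\sqrt m\,\nu\to N$. Keep the other names for the limits.

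Conditional entropy is upper semicontinuous here. To see this, let $\varpi$ be the Cauchy density and write
$$h(N\mid U)=-\mathrm{KL}(P_{N,U}\,\|\,\varpi\otimes P_U)-E\log\varpi(N).$$
Relative entropy is lower semicontinuous, and the last term converges by the first-moment bound.

By (6), $h(N-U)\ge h(N\mid U)$ is at least the entropy of $N(0,s^2)$. By (7) and the energy balance, the variance of $N-U$ is at most $s^2$. Hence $N-U$ is Gaussian with variance $s^2$, which forces $Q=s^2$ almost surely. In the limit, (7) now gives $\mathcal E\ge\mathcal E_*+m\|\phi\|^2$. Taking means shows that $\mathcal E\to\mathcal E_*$ and $m\|\phi\|^2\to0$ in probability. Since $\epsilon$ is arbitrary, the last assertion follows.

Finally, the positive part of $X$ is bounded and tends to zero in probability by (5). As $E_\pi X=0$, we get $E_\pi|X|\to0$. The bound $c\mathcal E\le C+|X|$ then gives convergence of $\mathcal E$ in $L^1$. ∎

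From now on, $R$ denotes any nonnegative function of $\theta$ with $E_\pi R\to0$. It may depend on the auxiliary parameters. By Lemma 1, examples are
$$|\mathcal E-\mathcal E_*|,\qquad m\|d\|_\infty^2,\qquad mJ^{3/2},\qquad m1_{J>J_0}\quad(J_0>0\text{ fixed}).$$

### 4.2 The One-Step Recursion

For $K\ge1$, let $f(t)=K^2(\sqrt{1+t^2/K^2}-1)$. For $K=\infty$, let $f(t)=t^2/2$. This function is even and convex, and direct computation gives
$$\begin{gathered}
\tfrac13\min(t^2,K|t|)\le f\le\min(t^2/2,K|t|),\qquad t^2=2f+f^2/K^2,\\
f\le tf'\le2f,\qquad f'^2\le\min(2f,K^2),\qquad |t-f'|\le f/K,\\
1-3f/K^2\le f''\le1,\qquad |f'''|\le C/K,\qquad f(t+t')\le2f(t)+2f(t').
\end{gathered}\tag{8}$$
For $|\kappa|\le1$, let $q_\alpha\propto\exp(\kappa\theta_\alpha)$ and define
$$F(t)=\sum_\beta q_\beta f(t-v_\beta),\qquad G_\kappa(\theta,v)=\sum_{\alpha,\beta}q_\alpha q_\beta f(v_{\alpha\beta}).$$
Then
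$$\nabla_\theta G_\kappa=2\kappa\sum_\alpha q_\alpha(F(v_\alpha)-G_\kappa)\alpha,\qquad \nabla_vG_\kappa=2\sum_\alpha q_\alpha F'(v_\alpha)\alpha. \tag{9}$$
Let $S_\kappa$ be the same double sum with $tf'(t)$ in place of $f(t)$. Put $\delta=k^Tx$ and $\tau^2=J+\|k\|^2$.

**Lemma 2.** *Suppose that $G_\kappa+\|k\|\le C$ and $J\le J_0$, where $J_0$ is a small constant. Uniformly in $K$ and $\kappa$,*
$$\begin{aligned}E_\theta\Delta G_\kappa={}&\mu d^T\nabla_\theta G_\kappa-\mu k^T\nabla_vG_\kappa+\mu^2\|k\|^2\sum_{\alpha,\beta}q_\alpha q_\beta f''(v_{\alpha\beta})\\&+O\big(\kappa^2\|d\|_\infty^2+\|q\|_\infty(\kappa^2J+\|k\|^2)+\tau^3\big).\end{aligned}\tag{10}$$
*Moreover, for $H=G_\kappa$ or $H=S_\kappa$,*
$$E_\theta|\Delta H|^6\le C\tau^6,\qquad E_\theta|\Delta H|^2\le C\big(J\|\nabla_\theta H\|^2+\|k\|^2\|\nabla_vH\|^2+\tau^4\big). \tag{11}$$

*Proof.* Let $\gamma(t)=H(\theta+t\mu ex,\ v-t\mu\delta x)$ for $0\le t\le1$. By Jensen's inequality, the weights along this segment satisfy
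$$q_\alpha(t)\le q_\alpha\exp\big(t\kappa\mu e(x_\alpha-\bar x_q)\big). \tag{12}$$
For $j\le3$, their derivatives satisfy
$$|q_\alpha^{(j)}(t)|\le C|e|^jq_\alpha(t)\Big(|x_\alpha|^j+\sum_\beta q_\beta(t)|x_\beta|^j\Big).$$
The functions $f$ and $tf'$, and their first three derivatives, are bounded at $v_{\alpha\beta}-t\mu\delta x_{\alpha\beta}$ by $C(1+f(v_{\alpha\beta})+\delta^2x_{\alpha\beta}^2)$.

The Gaussian variables $x_\alpha$ and $\bar x_q$ have variance at most one. For small $J_0$, the exponential factors in (12) therefore have bounded moments of any prescribed order. The inequalities of Hölder and Minkowski give $\|\gamma^{(j)}(t)\|_{L^6}\le C\tau^j$ for $j\le3$. This proves (11). It also shows that $E_\theta\Delta G_\kappa=E_\theta[\gamma'(0)+\gamma''(0)/2]+O(\tau^3)$.

Since $E_\theta[ex]=d$ and $E_\theta[\delta x]=k$, the first derivative gives the first two terms of (10). The second derivative is $\mu^2(e^2Q_1-2e\delta Q_2+\delta^2Q_3)$, where
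$$\begin{aligned}
Q_1&=\kappa^2\sum q_\alpha q_\beta f(v_{\alpha\beta})\big[(x_\alpha+x_\beta-2\bar x_q)^2-2\operatorname{Var}_q(x)\big],\\
Q_2&=\kappa\sum q_\alpha q_\beta f'(v_{\alpha\beta})(x_\alpha+x_\beta-2\bar x_q)x_{\alpha\beta},\\
Q_3&=\sum q_\alpha q_\beta f''(v_{\alpha\beta})x_{\alpha\beta}^2 .
\end{aligned}$$
We have $\alpha^T\beta=0$ unless $\beta=\pm\alpha$, and $f(v_{\alpha\beta})\le2F(v_\alpha)+2F(v_\beta)$. The traces of these three quadratic forms are thus
$$O(\kappa^2\|q\|_\infty),\qquad O(|\kappa|\|q\|_\infty),\qquad 2\sum q_\alpha q_\beta f''(v_{\alpha\beta})+O(\|q\|_\infty).$$
For symmetric $M$, the Gaussian moment formula reads $E_\theta[e\delta\,x^TMx]=(d^Tk)\operatorname{tr}M+2d^TMk$, and similarly for $e^2$ and $\delta^2$. The terms without a trace total $O(\kappa^2\|d\|_\infty^2+\|q\|_\infty\|k\|^2)$ by Cauchy–Schwarz. This proves (10). ∎

### 4.3 Upper Bounds for the Convex Mixture

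Take $K=\infty$, so that $G_\kappa=\operatorname{Var}_q(v)$. For fixed $b\in(0,1]$ and $\kappa\in(0,1/2]$, put
$$A=G_0,\qquad B=G_1,\qquad W=A+bB,\qquad Y=G_{-\kappa}.$$
The quantity $W$ locates the threshold. The quantity $Y$ prevents a perturbation from remaining indefinitely on filters with negligible weight.

**Lemma 3.** *(a) If $\mu/(3-\mu)<b<2/(1+\mathcal E_*)$, then*
$$mE_\theta\Delta\log W\le-c\,\Gamma/W+R.$$
*(b) For every $b$, there are $\kappa$ and functions $\rho_m(\theta)$ with $\limsup_mE_\pi\rho_m<0$ such that*
$$mE_\theta\Delta\log(W+Y)\le C_\kappa\Gamma/W+\rho_m .$$

*Proof.* Normalize $W=1$ in (a) and $W+Y=1$ in (b). Shift $v$ by a constant so that $w^Tv=0$. Then $k_i=w_iv_i$ and $\|k\|^2\le\|w\|_\infty/b\le C\sqrt J$.

In every state, (12) and the conditional law of $x$ show that the updated quantity has conditional mean at most $C\exp(Ce^2/J)$ given $e$. Its expected logarithm is therefore at most $C$. States with $J>J_0$ can thus be absorbed into $R$. In the other states we use $\log t\le t-1$ and Lemma 2.

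(a) Here $d_i=1/m-w_i$ and $m\|w\|^2=1+\mathcal E$. Up to errors of size $CJ^{1/4}\Gamma+R$, equations (9) and (10) give
$$mE_\theta\Delta A=-2\mu B+\mu^2\Gamma,\qquad mE_\theta\Delta B=\mu(1+\mathcal E)B-\mu(3-\mu)\Gamma .$$
Consequently,
$$mE_\theta\Delta W\le\mu[b(1+\mathcal E_*)-2]B+\mu[\mu-b(3-\mu)]\Gamma+CJ^{1/4}\Gamma+R. \tag{13}$$
Both brackets are negative, so (a) follows by taking $J_0$ small.

(b) Put $z_i=mw_i$, and let $\langle\cdot\rangle$ denote the uniform average over $i$. Then $B=\langle zv^2\rangle$ and $\Gamma=\langle z^2v^2\rangle$. Let $q_i\propto z_i^{-\kappa}$ and
$$\xi=mq^Tw=\frac{\langle z^{1-\kappa}\rangle}{\langle z^{-\kappa}\rangle}\le\frac1{\langle z^{-\kappa}\rangle}\le1.$$
By (4), the drift of $\psi(-\kappa\theta)$ is at most $-\kappa\mu(1-\xi)/m+C\kappa^2J$. Stationarity gives $E_\pi(1-\xi)\le C\kappa$, and hence
$$\pi(\xi<0.9)\le C\kappa. \tag{14}$$

Cauchy–Schwarz gives $\langle v\rangle^2\le\mathcal EA$ and $(\bar v_q-\langle v\rangle)^2\le\langle z^{-\kappa}\rangle Y$. Therefore
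$$\langle v^2\rangle\le1+\mathcal E,\qquad \bar v_q^2\le2(1+\mathcal E)\langle z^{-\kappa}\rangle. \tag{15}$$
For $Y$, the first two terms of (10), multiplied by $m/\mu$, equal
$$m\sum_iq_iw_i\big[-(2-\kappa)v_i^2+2(1-\kappa)v_i\bar v_q\big]+\kappa\xi(\bar v_q^2-Y).$$
By (15) and the inequalities of Hölder and Young, the first term is at most
$$C(1+\mathcal E)^{(1+\kappa)/2}\Gamma^{(1-\kappa)/2}\le\kappa^2(1+\mathcal E)+C_\kappa\Gamma.$$
The last bound also holds for $B\le\sqrt{(1+\mathcal E)\Gamma}$. Together with (13), which holds for every $b$, this gives
$$mE_\theta\Delta(W+Y)\le\mu\kappa\xi(\bar v_q^2-Y)+C_\kappa\Gamma+C\kappa^2+R. \tag{16}$$

Suppose that $\xi\ge0.9$, and let $\mathcal D=\{i:z_i^{-\kappa}>50\}$. Markov's inequality gives $|\mathcal D|\le m/45$. Since $z^{-\kappa}\ge1+\kappa-\kappa z$, we get $q(\mathcal D^c)\ge0.9\cdot43/45>5/6$.

Let $T=\sum_iq_iv_i^2$. Outside $\mathcal D$, the $z_i$ are bounded below in terms of $\kappa$, and $mq_i\le50$. Splitting the sum defining $\bar v_q$ gives $\bar v_q^2\le T/3+C_\kappa\Gamma$. On $\mathcal D$ we have $mq_i\ge1\ge z_i$, so each of $A,B,Y$ is at most $T+C_\kappa\Gamma$. Hence $T\ge1/3-C_\kappa\Gamma$, and
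$$Y-\bar v_q^2=T-2\bar v_q^2\ge1/9-C_\kappa\Gamma.$$

When $\xi<0.9$, we use $\xi\bar v_q^2\le2(1+\mathcal E)$ instead. Thus (16) proves the inequality in (b) with
$$\rho_m=-\mu\kappa/10+C\kappa1_{\xi<0.9}+C\kappa^2+R.$$
By (14), its mean is negative in the limit when $\kappa$ is small. ∎

### 4.4 A Lower Bound for Both Mixtures

Growth of the mean of $W$ need not imply growth of its logarithm, since $v$ may concentrate on a few coordinates. We therefore take $K$ finite. Put $G=G_0+bG_1$ and define $r=r(\theta,v)$ by $G(\theta,v/r)=1$. This is a norm on $V$. In the convex case, $f(t)\le t^2/2$ gives $r^2\le W$.

We will use the following bound for any centered jointly Gaussian $g_1,g_2$:
$$E|1-g_1g_2|^{-1/2}\le C. \tag{17}$$
In polar coordinates, $g_1g_2$ is an exponential variable times an independent factor. Condition on that factor. If it is nonpositive, the bound is immediate. Otherwise $\log(g_1g_2)$ has density at most one, while $|1-\exp t|^{-1/2}$ is integrable on $[-1,1]$ and bounded elsewhere.

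**Lemma 4.** *Let $2/(\chi+\mathcal E_*)<b<\mu/(3-\mu)$. There are $c,C>0$ such that, for each sufficiently large $K$ and all large $m$,*
$$mE_\theta\Delta\log r\ge c\,\Gamma/r^2+c(1-\chi)\exp(-2\psi)-C/K-R.$$

*Proof.* Normalize $r=1$. Put $a_\alpha=v_\alpha-\bar v_p$ and $\tilde B=2\sum_\alpha p_\alpha f(a_\alpha)$. Write $pa$ for the array $(p_\alpha a_\alpha)$.

**Step 1: bounds valid in every state.** Jensen's inequality and (8) give
$$\tilde B\le2/b,\qquad \sum_\alpha p_\alpha|a_\alpha|\le C,\qquad \|k\|^2\le2\|pa\|^2\le C(\sqrt J+K^{-2}). \tag{18}$$
In the convex case, $\|pa\|=\|k\|$. In the signed case, $p_\alpha p_{-\alpha}=Z^{-2}$, so
$$\|pa\|^2=\|k\|^2+2(m\bar v_p^2-\|v\|^2)/Z^2. \tag{19}$$
In that case, $G_0\le1$ gives $\|v\|_1\le4m$. Since $p_\alpha+p_{-\alpha}\ge2/Z$, we obtain $\sum p_\alpha|a_\alpha|\ge(2m/Z)(|\bar v_p|-4)$. As $Z\ge2m$, this implies $m|\bar v_p|/Z\le C$.

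In both cases, therefore, $\|pa\|^2\le\|k\|^2+C/m$. By (8) and (9),
$$\|\nabla_vG\|\le CK\sqrt J,\qquad \|\nabla_\theta G\|\le CK(\|k\|+\sqrt J). \tag{20}$$
The same bounds hold for $S=S_0+bS_1$, which lies between $G$ and $2G$.

We next show that
$$E_\theta(\log^-r^+)^2\le C. \tag{21}$$
Convexity gives $r^+\ge\min(G^+,1)$. The summands of $G$ form a probability distribution. By Jensen's inequality, $\log G^+$ is at least the average logarithm of the factors by which the nonzero summands change.

For the factors coming from $f$, use $f(\ell t)\ge\min(\ell^2,1)f(t)$ and (17). For the weights, use
$$\log(p_\alpha^+/p_\alpha)=\mu e(x_\alpha-\bar x_p)-\Lambda(p,1).$$
This has bounded second moment, because $\Lambda\ge0$ and $E_\theta[\exp\Lambda\mid e]\le\exp(Ce^2/J)$. This proves (21). By (18) and (21), states with $J>\min(J_0,K^{-4})$ can be absorbed into $R$. We exclude them from now on, so that $\|k\|\le C/K$.

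**Step 2: from $G$ to $\log r$.** The function $t\mapsto G(\theta^+,tv^+)$ is convex. It has value $G^+$ and slope $S^+$ at $t=1$, and equals one at $t=1/r^+$. Hence
$$\log r^+\ge1-1/r^+\ge\Delta G/S^+ .$$
If $\Delta G\ge-1/2$, the right side is at least $\Delta G/S-2|\Delta G||\Delta S|$. The complementary event has probability at most $C\tau^6$, so by (21) it costs at most $C\tau^3$. Lemma 2, (8) and (20) now yield
$$mS\,E_\theta\log r^+\ge\mu\mathcal M-C\Gamma/K-R, \tag{22}$$
where $1\le S\le2$ and
$$\mathcal M=md^T\nabla_\theta G-mk^T\nabla_vG+\mu(1+b)\Gamma.$$

Call a state *typical* if $|\mathcal E-\mathcal E_*|+\sqrt m\|d_{\mathcal I}\|\le\epsilon_m$. Here $\epsilon_m\to0$ slowly enough that typical states have probability tending to one. By (20), we always have $\mathcal M\ge\mu\Gamma/2-CK^2mJ$. Since $mJ$ is uniformly integrable, this proves the lemma in atypical states.

**Step 3: the terms involving $k$ in a typical state.** We first note that
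$$|\mathcal A|^{-1}\sum_\beta|a_\beta|\le C. \tag{23}$$
By (18), a set on which $|a_\alpha|\le C$ has $p$-mass at least $1/2$. Since $m\|p\|^2\le C$, this set contains a fixed fraction of $\mathcal A$. As $G_0\le1$, one of its points satisfies $|\mathcal A|^{-1}\sum_\beta|v_{\alpha\beta}|\le C$, which gives (23). In the signed case, (23) also gives $|\bar v_p|\le C$.

Integrating $|f''(t+t')-f''(t')|\le C\min(1,|t|/K)$ gives the first inequality below. Exchanging $t$ and $t'$ in it and integrating again gives the second:
$$\begin{aligned}
|f'(t+t')-f'(t)-f'(t')|&\le C|t'|\min(1,|t|/K),\\
|f(t+t')-f(t)-t'f'(t)-f(t')|&\le C|t|f(t')/K.
\end{aligned}\tag{24}$$

For $\kappa=0$, equation (9) gives
$$mk^T\nabla_vG_0=2\sum_\alpha p_\alpha a_\alpha\big(F'(v_\alpha)-F'(\bar v_p)\big).$$
Here we used $\sum p_\alpha a_\alpha=0$ and, in the signed case, that $F'$ is odd. By (8), (23) and (24),
$$mk^T\nabla_vG_0\le2\tilde B+C/K. \tag{25}$$

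For $\kappa=1$, let $g(t)=F'(\bar v_p+t)$. This function is nondecreasing and 1-Lipschitz, and $|g(t)-t|\le(2f(t)+\tilde B)/K$. It follows that the $i$th entry of $\frac12\nabla_vG_1$ has absolute value at most $|k_i|$ plus $C/K$ times the $p$-mass of coordinate $i$.

In the convex case, this follows from $|g(t)|\le|t|+C/K$. In the signed case, the same bound suffices when $a_\alpha$ and $a_{-\alpha}$ have opposite signs. Otherwise both are at most $2|\bar v_p|\le C$ in absolute value, and we use the bound on $g(t)-t$. Therefore
$$mk^T\nabla_vG_1\le2\Gamma+C(1+\Gamma)/K. \tag{26}$$

**Step 4: the term involving $d$.** For $\kappa=1$, (24) gives
$$F(v_\alpha)=f(a_\alpha)+\tilde B/2+O(|a_\alpha|/K),\qquad G_1=\tilde B+O(1/K).$$
Also $-m\bar d_p=\mathcal E-mw_o^Td=\mathcal E_*+o(1)$. Write $\varepsilon$ for any error bounded by $(C/K+o(1))(1+\Gamma)$, with $K$ fixed in the $o(1)$. Then
$$md^T\nabla_\theta G_1=\mathcal E_*\tilde B+2m\sum_\alpha p_\alpha f(a_\alpha)d_\alpha+\varepsilon. \tag{27}$$
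In the convex case, $d_\alpha=1/m-p_\alpha$, so the middle term is at least $\tilde B-\Gamma$.

In the signed case, the coordinates in $\mathcal I$ contribute at most $CKm\|pa\|\|d_{\mathcal I}\|=o(1)(1+\Gamma)$ in absolute value. Elsewhere, $d_\alpha=p_{-\alpha}-p_\alpha$. Convexity gives $f(a_\alpha)+f(a_{-\alpha})\ge2f(\bar v_p)$, so these other coordinates contribute at least
$$4m(m-|\mathcal I|)f(\bar v_p)/Z^2-m\|pa\|^2 .$$
Now use (19), $2f(\bar v_p)=\bar v_p^2+O(K^{-2})$, $Z=2m\exp\psi$ and $\|v\|^2/m\ge G_0$. The last expression is at least $-\Gamma+\frac12\exp(-2\psi)G_0+\varepsilon$.

Combining (25)–(27), we obtain in both cases
$$\mathcal M\ge[b(\chi+\mathcal E_*)-2]\tilde B+[\mu-b(3-\mu)]\Gamma+\tfrac b2(1-\chi)\exp(-2\psi)G_0+\varepsilon.$$
Both brackets are positive, $\psi\ge0$, and $G_0+b\tilde B=1+O(1/K)$. Substitution into (22) proves the lemma. ∎

### 4.5 Proofs of Theorems 1 and 2

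**The exponent.** Condition (3) is exactly the condition that a value of $b$ exists in Lemma 4. Its reverse allows a choice of $b\le1$ in Lemma 3(a). For a small constant $a\in(0,1/4]$, define
$$\Phi=\begin{cases}\log W+a\log(W+Y)&\text{for Theorem 1(a)},\\ \log r-a\log(W+Y)&\text{for Theorem 1(b)},\\ \log r&\text{for Theorem 2}.\end{cases}$$
Choose $a$ so that the term $aC_\kappa\Gamma/W$ from Lemma 3(b) is absorbed by Lemma 3(a) or Lemma 4. Since $r^2\le W$, this choice is independent of $K$. Then take $K$ large, and finally take $m$ large.

In the first case, $mE_\theta\Delta\Phi$ is bounded above by a function of $\theta$ with mean at most $-c$. In the other cases, it is bounded below by a function of $\theta$ with mean at least $c$. For Theorem 2, this uses $E_\pi\exp(-2\psi)\ge\exp(-2E_\pi\psi)\ge c$.

For fixed $m$, all our norms are equivalent to $\|\cdot\|$, uniformly in $\theta$. Thus $\Phi$ differs by a bounded amount from $a_0\log\|v\|$, where $1/2\le a_0\le5/2$. Moreover,
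$$\Big|1-\mu\frac{(k^Tx)(v^Tx)}{\|v\|^2}\Big|\le\frac{\|v^+\|}{\|v\|}\le1+\|x\|^2. \tag{28}$$
By (17), the increments of $\Phi$ have bounded conditional second moments. The martingale strong law and the ergodic theorem for Harris chains [11] now give the stated exponential rates for every nonzero $v(0)$. Applying them to a basis gives the bounds on $\lambda_m$.

**Distinct copies above the threshold.** The difference $v=\tilde\theta-\theta$ obeys (2) with $k$ replaced by $\hat k=w(\theta+v)-w(\theta)$, and
$$\|\hat k-k\|\le C_m\|v\|\min(\|v\|,1).$$
Equivalence of the norms gives
$$|\Phi(\theta^+,v_1)-\Phi(\theta^+,v_2)|\le C_m\Big(\frac{\|v_1-v_2\|}{\min(\|v_1\|,\|v_2\|)}\Big)^{1/4}.$$
Inequality (28) also holds with $\hat k$. By (17) and Cauchy–Schwarz, replacing $k$ by $\hat k$ therefore changes the drift of $\Phi$ by at most $C_m\min(\|v\|,1)^{1/4}$.

Almost surely, $v(t)$ never vanishes and $\|v(t)\|=O(t)$. Summing the drift inequality thus forces
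$$\liminf_T\frac1T\sum_{t<T}\min(\|v(t)\|,1)^{1/4}>0 .$$
The state $\theta(t)$ spends a fraction of time arbitrarily close to one in compact sets. On such a set, strict convexity of $\psi$ on $V$ bounds $\|\tilde w-w\|$ away from zero whenever $\|v\|$ is bounded away from zero. This proves chaos.

**Synchronization below the threshold.** We follow the usual route from local to global synchronization [12]. The local stable manifold theorem [13, Section 5] applies to stationary ergodic $C^2$ random maps whose first two derivatives have log-integrable suprema. It states that, if the top exponent is negative, almost every orbit attracts a random neighborhood of its initial point exponentially.

Our derivatives are bounded by $C_m(1+\|x\|^2)$. Hence there is an open ball $\mathcal O\subset V$ such that, with positive probability, all orbits starting in $\mathcal O$ merge exponentially.

A finite data sequence can steer any two states into $\mathcal O$. First take $n=0$ and let $x$ cycle through small equal multiples of the coordinate vectors. The recursion approximates the gradient flow of the strictly convex, coercive function $D$, which brings both states close to its minimizer. Then, for any $v_0\in V$, the sample $(x,n)=(\epsilon v_0,1/(\mu\epsilon))$ translates both states by $v_0+O(\epsilon^2)$.

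By continuity and the full support of the data, the probability of exponential merging is bounded below on each compact set of pairs. By the ergodic theorem, the pair returns to some such set infinitely often. Lévy's zero–one law then gives exponential merging with probability one. ∎

## 5. Numerical Examples

The table evaluates the limiting formulas; it does not report simulations. By Lemma 1, the misadjustment $E_\pi\|w-w_o\|^2/\sigma^2$ tends to $\eta/(2-\eta)$ on both sides of the threshold.

| $\eta=\mu u$ | Misadjustment | Critical $\mu\sigma\sqrt m$, convex | Chaos above this $\mu\sigma\sqrt m$, signed |
|---|---|---|---|
| $\to0$ | $\to0$ | $\sqrt{12}$ | $\sqrt{12}$ |
| 0.02 | 1.0% | 3.43 | 3.44 |
| 0.10 | 5.3% | 3.29 | 3.32 |
| 0.40 | 25% | 2.77 | 2.89 |

LMS with step size $\eta/m$ has the same limiting misadjustment. The mean squared distance between two LMS copies is multiplied at each step by $1-2\eta/m+\eta^2(m+2)/m^2<1$, whatever the noise level.

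The chaos of EG is not caused by overshooting. The one-step map (2) has eigenvalues $1$ and $1-\eta\operatorname{Var}_p(x)$, and the latter tends to $1-\eta$ in probability. The expansion arises because successive steps contract in different metrics.

## 6. Conclusion

For large convex EG mixtures with i.i.d. white Gaussian inputs, a uniform optimum and $\mu u\le1$, synchronization gives way to chaos at $\mu=2/(u+\sigma\sqrt{m/3})$. Signed mixtures with a sparse optimum, bounded signal-to-noise ratio and $\mu u<1/2$ are chaotic once $\mu^2\sigma^2m\ge12$. A small steady-state error therefore does not imply that a Bregman update forgets its past.

Both results keep $\mu u$ and $\sigma\sqrt m/u$ fixed as $m$ grows. We have not proved a matching synchronization bound for signed mixtures. The critical step size itself, correlated inputs and an adapting first stage also remain open.
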